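# Distributional vs. Quantile Regression Near a Crossing Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the linear location-scale model with logistic errors, distributional regression (DR) fits a heteroskedastic logit at each cutoff. Its information matrix is singular at a cutoff where the conditional distribution functions meet in a common point. We determine what this costs relative to quantile regression (QR) when $J$ groups share an intercept and each has $r$ regressors supported on a fixed finite set in general position. The target is the conditional distribution function at the origin of the regressors. The usual asymptotic relative efficiency of QR to DR is bounded in $J$ wherever it is defined. Yet every estimator based on the binary indicator has worst-case squared error of order at least $J^{1-1/d}/n$, where $d$ is the smallest odd integer above $r$, while QR achieves $1/n$ as $n\to\infty$. The exponents $2/3, 2/3, 4/5, 4/5,\dots$ are attained as $n\to\infty$ if $r=1$ or the heteroskedasticity is mild. The lower bound extends to estimators that use all the data but assume only the DR specification. We also give correctly specified one-regressor examples in which, at the crossing point, DR beats QR for the distribution function and loses by an arbitrary factor for the quantile function, or the reverse.

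KEYWORDS. Distributional regression, quantile regression, location-scale models, minimax lower bounds, weak identification, moment matching.

JEL CLASSIFICATION. C13, C21, C25.

## 1 Introduction

A conditional distribution may be estimated through its distribution function (CDF), by a binary regression at each cutoff, or through its quantile function (CQF). The first method is the DR approach of Foresi and Peracchi (1995), and the second is the QR approach of Koenker and Bassett (1978).

Koenker, Leorato and Peracchi (2013), henceforth KLP, compare the two by their asymptotic relative efficiency (ARE). We examine two of their findings. First, in their heteroskedastic examples the advantage of QR shrinks or is reversed, especially near the center of the design. Second, under correct specification the ARE for the CDF equals the ARE for the CQF. In the location-scale model both findings rest on their Theorem 6, which assumes that the binary regression has nonsingular information.

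This assumption fails at a cutoff where the conditional distribution functions meet, and with one regressor every heteroskedastic linear location-scale model has such a cutoff. One might hope that a better proof, or a better estimator, would remove the exception. We show that it cannot be removed.

For logistic errors and a class of finite designs with $J$ groups of $r$ regressors, the ARE is bounded in $J$. The worst-case loss of any single-cutoff estimator relative to QR is nevertheless at least of order $J^{1-1/d}$, with $d$ the smallest odd integer above $r$. This order is exact if $r=1$ or the heteroskedasticity is mild. We also show by example that, at a crossing point, the two approaches can be ranked in opposite ways for the CDF and for the CQF.

Chernozhukov, Fernández-Val and Melly (2013) give the limit theory of DR with a linear index, where this singularity does not arise. Leorato and Peracchi (2015) extend the comparison to rearranged and misspecified linear-in-parameter estimators. Kato and Sasaki (2026) separate the two approaches for unconditional quantile partial effects, which involve a density. Our target is the CDF itself.

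Parameters that vanish from the likelihood on part of the parameter space go back to Davies (1977). Andrews and Cheng (2012) describe the resulting non-Gaussian and nonuniform limits in fixed dimension, and Keele and Park (2006) document the fragility of heteroskedastic binary regressions by simulation. Our lower bound combines this phenomenon with the incidental parameters of Neyman and Scott (1948).

The method of matching moments of two priors comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The first unmatched moment also governs the rates in Bandeira, Niles-Weed and Rigollet (2020). Our estimator uses the Gaussian bias correction of Stefanski (1989). What is new, to our knowledge, is the determination of the first unmatched moment for the DR index, the resulting minimax rate, and the reversal between the CDF and the CQF.

Section 2 describes the model. Section 3 presents the minimax bounds, Section 4 compares direct and indirect estimators, and Section 5 concludes. Proofs are collected in Appendix A.

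## 2 The linear location-scale model

Let $(Z_i,Y_i)$, $i=1,\dots,n$, be a random sample from
$$Y=\alpha+Z^\top\beta+(1+Z^\top\eta)U, \tag{1}$$
where $U$ is independent of $Z$, with distribution function $G(u)=1/(1+e^{-u})$ and density $g$. KLP scale $U$ to unit variance, which only affects constants. The CQF is linear in $z$, and the CDF satisfies the DR specification
$$F(y\mid z)=G\left(\frac{\gamma_y+z^\top\delta_y}{1+z^\top\eta_y}\right) \tag{2}$$
with $\gamma_y=y-\alpha$, $\delta_y=-\beta$ and $\eta_y=\eta$.

As in KLP, $\hat F$ is obtained by fitting (2) to the indicators $1\{Y_i\le y\}$ by maximum likelihood (ML), separately for each $y$, and $\hat Q$ is its inverse. The linear QR estimator is $\tilde Q$, and $\tilde F$ is its inverse.

Under (1), the index in (2) equals
$$\gamma_y+\frac{z^\top b_y}{1+z^\top\eta},\qquad b_y=-\beta-(y-\alpha)\eta .$$
If $b_y=0$, then $F(y\mid z)$ does not depend on $z$ and $\eta$ drops out of the binary regression. We call such a $y$ a *crossing point*. For a scalar regressor with $\eta\ne0$ it is $y=\alpha-\beta/\eta$. In a pure scale model of any dimension it is the common median.

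Since limits need not be Gaussian, we measure the accuracy of an estimator by $R_n$, the upper quartile of $n$ times its squared error. For an asymptotically Gaussian estimator, $R_n$ tends to $1.323\ldots$ times the asymptotic variance. Ratios of $R_n$ therefore reproduce the usual ARE.

## 3 Estimating the conditional distribution

Let $W$ be uniform on $\{1,\dots,J\}$, and let $T$ be independent of $W$ and uniform on $\mathcal T=\{t_1,\dots,t_N\}\subset\mathbb R^r$. The vector $Z\in\mathbb R^{Jr}$ equals $T$ in block $W$ and zero elsewhere. Thus (1) becomes a model with group-specific slopes,
$$Y=\alpha+T^\top\beta_W+(1+T^\top\eta_W)U .$$
The parameter $\theta=(\alpha,\beta,\eta)$ ranges over
$$\Theta=\{|\alpha|\le1,\ |\beta_j|\le1,\ |\eta_j|\le\rho,\ j=1,\dots,J\}.$$

**Assumption A.** *(i) No nonzero polynomial of degree at most 2 vanishes on $\mathcal T$; (ii) no $r+1$ of the points $0,t_1,\dots,t_N$ lie on one affine hyperplane; (iii) $0<\rho\max_i|t_i|\le1/2$.*

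For $r=1$, conditions (i) and (ii) require three or more distinct nonzero values. In general they hold for almost every set of $N\ge(r+1)(r+2)/2$ points. Condition (iii) keeps the scale between $1/2$ and $3/2$. In this section, $c$ and $C$ are positive constants that depend only on $\mathcal T$ and $\rho$, and $d$ is the smallest odd integer greater than $r$.

We put the cutoff at $y=0$ and estimate $F(0\mid0)$. If the $t_i$ sum to zero, then $z=0$ is the mean of the regressors. The index in group $j$ is
$$f_j(t)=a+\frac{t^\top b_j}{1+t^\top\eta_j},\qquad a=-\alpha,\quad b_j=-\beta_j-a\eta_j, \tag{3}$$
and $F(0\mid0)=G(a)$.

### 3.1 DR approach

Pointwise asymptotics give no sign of a difficulty.

**Proposition 1** *Under Assumption A, the information matrix of the binary regression is singular if and only if $b_j=0$ for some $j$. At every other interior point of $\Theta$, $\hat F(0\mid0)$ is asymptotically Gaussian with asymptotic variance at most $C$.*

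The variance thus stays bounded as $J$ grows, and even as $\theta$ approaches the singular set. Our main result shows that no estimator achieves such a bound uniformly. To cover estimators that pool cutoffs, we also consider the model
$$Y=\frac{\alpha+Z^\top\beta}{1+Z^\top\eta}+U. \tag{4}$$
It satisfies (2) at every cutoff, with $\gamma_y=y-\alpha$, $\delta_y=-\beta+y\eta$ and $\eta_y=\eta$. It also has the same $F(0\mid z)$ as (1).

**Theorem 1** *Let Assumption A hold, let $n\ge J$, and let $\check F$ be a possibly randomized estimator. Suppose that either: (i) the data come from (1) and $\check F$ depends only on the pairs $(Z_i,1\{Y_i\le0\})$; or (ii) the data come from (4) and $\check F$ is arbitrary. Then*
$$\sup_{\theta\in\Theta}\ \Pr\nolimits_\theta\left\{n\,[\check F-F(0\mid0)]^2\ge c\,J^{1-1/d}\right\}\ge\frac25 .$$

The same order therefore bounds from below both $\sup_\theta R_n$ and $n$ times the maximal mean squared error. By part (ii), pooling cutoffs does not help if one assumes only (2), even when $\eta_y$ is known to be constant and $(\gamma_y,\delta_y)$ affine in $y$. The proof also shows that the bound survives the addition of $n/J$ observations at $z=0$.

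The least favorable models are close to pure scale models. We draw the $(b_j,\eta_j)$ at random so that $a>0$, yet all odd moments of order below $d$ of the vector $(f_j(t))_{t\in\mathcal T}$ vanish. Changing the sign of every index then changes the sign of $a$ but leaves all moments of order below $d$ unchanged.

The next result shows that moments of order $d$ do reveal $a$.

**Theorem 2** *Suppose that Assumption A holds and that either $r=1$ or $\rho\le\rho_0$, where $\rho_0>0$ depends only on $\mathcal T$. Then, for every $J$, there is a randomized estimator $\check F$, based only on the pairs $(Z_i,1\{Y_i\le0\})$, such that under both (1) and (4)*
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}R_n(\check F)\le C\,J^{1-1/d}.$$

### 3.2 QR approach

Let $\tilde F(0\mid0)=\inf\{p\in[.1,.9]:\tilde Q(p\mid0)\ge0\}$, with the value $.9$ if the set is empty. Every possible value of $G(a)$ is interior to this interval. Crossing points play no special role for this estimator.

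**Proposition 2** *Under Assumption A and model (1), $\tilde F(0\mid0)$ is asymptotically Gaussian at every $\theta\in\Theta$, with asymptotic variance between $c$ and $C$. Further, $\limsup_n\sup_{\theta\in\Theta}R_n(\tilde F)\le C$.*

### 3.3 Relative efficiency

By Propositions 1 and 2, the ARE of QR to DR is at most $C$, for all $J$ and almost all $\theta$. Now compare worst cases under (1), through
$$\frac{\inf_{\check F}\sup_\theta R_n(\check F)}{\sup_\theta R_n(\tilde F)}, \tag{5}$$
where the infimum is over all single-cutoff estimators. For all large $n$, this ratio is at least $cJ^{1-1/d}$. Under the conditions of Theorem 2 it is also at most $CJ^{1-1/d}$, which gives the following orders.

| Regressors per group | 1 or 2 | 3 or 4 | 5 or 6 |
|---|---|---|---|
| Order of (5) | $J^{2/3}$ | $J^{4/5}$ | $J^{6/7}$ |

As $r$ grows, the order approaches $J$, which is the cost of discarding all groups but one. In terms of the total number $k=Jr$ of regressors, for each $\epsilon>0$ there is a sequence of designs with bounded ARE along which (5) grows at least as fast as $k^{1-\epsilon}$.

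## 4 Direct and indirect estimators

Theorem 5 of KLP equates the AREs for the CDF and the CQF when the direct estimators converge to Gaussian processes. We now show that correct specification and uniform $\sqrt n$-consistency cannot replace that hypothesis.

Let $Y=(1+\eta_0Z)U$, with $\kappa=1+\eta_0>1$. The regressor takes the values $0<z_0<1$ with probabilities $(1-\varepsilon)\pi_0$, $\varepsilon$ and $(1-\varepsilon)\pi_1$, where $\pi_0+\pi_1=1$. The crossing point is $y=0$. We estimate $F(0\mid z_0)=1/2$ and $Q(1/2\mid z_0)=0$.

### 4.1 DR approach

For each $y\in[-1,1]$, the likelihood is maximized over $|\gamma|\le2$, $|\delta|\le2$ and $\eta\in[\eta_-,\eta_+]$, where $-1<\eta_-<\eta_0<\eta_+$. The indirect estimator is $\hat Q(1/2\mid z_0)=\inf\{y\in[-1,1]:\hat F(y\mid z_0)\ge1/2\}$.

The map $\eta\mapsto\omega=z_0(1+\eta)/(1+z_0\eta)$ is an increasing bijection from $(-1,\infty)$ onto $(0,1)$. Let $\omega_-<\omega_0<\omega_+$ be the images of $\eta_-,\eta_0,\eta_+$, and put
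$$v(\omega)=\frac{(1-\omega)^2}{\pi_0}+\frac{\omega^2}{\pi_1},\qquad \mu(\omega)=1-\omega+\frac\omega\kappa .$$
The conditional density of $Y$ at zero, given $Z=z_0$, is $\mu(\omega_0)/4$. To put the two problems on one scale, we multiply CDF errors by $2\sqrt n$ and CQF errors by $\sqrt n\,\mu(\omega_0)/2$.

**Proposition 3** *For each $\varepsilon\in(0,1)$, $\sup_{|y|\le1}|\hat F(y\mid z)-F(y\mid z)|=O_p(n^{-1/2})$ at the three design points. As $n\to\infty$ and then $\varepsilon\to0$, the law of the scaled error of $\hat F(0\mid z_0)$ approaches the equal mixture of two centered Gaussian laws with variances $v(\omega_\pm)$. The same holds for $\hat Q(1/2\mid z_0)$, with variances $v(\omega_\pm)\,\mu(\omega_0)^2/\mu(\omega_\pm)^2$.*

The iterated limit means that the upper limit in $n$ of the Lévy distance tends to zero with $\varepsilon$.

### 4.2 QR approach

Write $\boldsymbol Z=(1,Z^\top)^\top$, $\Sigma=\mathrm E\,\boldsymbol Z\boldsymbol Z^\top$ and $K=\mathrm E[\boldsymbol Z\boldsymbol Z^\top/\sigma(Z)]$, where $\sigma(z)$ is the true scale at $z$. By Section 5.2 of KLP, the scaled errors of $\tilde F$ and $\tilde Q$ are both asymptotically Gaussian with variance
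$$\boldsymbol z_0^\top K^{-1}\Sigma K^{-1}\boldsymbol z_0/\sigma(z_0)^2 .$$
This tends to $v(\omega_0)$ as $\varepsilon\to0$.

### 4.3 Relative efficiency

**Theorem 3** *For every $M>0$, the constants in this example can be chosen so that, for all large $n$,*
$$\frac{R_n(\hat F)}{R_n(\tilde F)}<\frac12\qquad\text{and}\qquad\frac{R_n(\hat Q)}{R_n(\tilde Q)}>M .$$
*They can also be chosen so that the first ratio exceeds $M$ and the second is below $1/2$.*

The reason is that, within $O(n^{-1/2})$ of the crossing point, the slope of $\hat F$ is random and does not converge to the true density. Inversion then no longer rescales the error by a constant. The reversal does not depend on our use of quartiles: comparing the variances of the limit laws gives the same statement, with any number above $1/2$ in place of $1/2$.

## 5 Conclusions

The nonsingularity assumption in KLP's treatment of heteroskedasticity is essential. In the grouped designs of Section 3, a bounded ARE conceals a worst-case loss that grows as a power of the number of regressors, and no single-cutoff estimator avoids it. At a crossing point, even the ranking of DR and QR can depend on whether the CDF or the CQF is estimated. None of this contradicts KLP's theorems, which exclude such points.

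Our bounds concern orders of magnitude in finite designs, and the constant in Theorem 1 may be small. The upper bound is asymptotic in $n$ and, for $r\ge2$, requires mild heteroskedasticity. We have not determined whether the ML estimator attains it.

## A Proofs

We identify functions on $\mathcal T$ with vectors in $\mathbb R^N$, multiply them coordinatewise, and write $\mathbf 1$ for the vector of ones. Let
$$\phi(b,\eta)=\left(\frac{t^\top b}{1+t^\top\eta}\right)_{t\in\mathcal T},\qquad \mathcal C=\{\phi(b,\eta):b\in\mathbb R^r,\ |\eta|\le\rho\}.$$
Then $c|b|\le|\phi(b,\eta)|\le C|b|$, and $\mathcal C$ is closed and stable under multiplication by real scalars. Equation (3) says that $f_j\in a\mathbf 1+\mathcal C$.

By A(i), every polynomial $q$ of degree at most 2 satisfies
$$q(0)^2\le C\sum_{t\in\mathcal T}q(t)^2. \tag{6}$$
Let $x=a\mathbf 1+\phi(b,\eta)$ and $x'=a'\mathbf 1+\phi(b',\eta')$. Then $(x-x')(1+t^\top\eta)(1+t^\top\eta')$ is such a polynomial, with value $a-a'$ at zero. Hence
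$$|a-a'|\le C|x-x'|. \tag{7}$$

### Proof of Proposition 1

Let $\sigma_j(t)=1+t^\top\eta_j$. The information in the direction $(\dot a,\dot b,\dot\eta)$ is
$$\frac1{JN}\sum_{j}\sum_{t\in\mathcal T}g(f_j(t))\frac{q_j(t)^2}{\sigma_j(t)^4},\qquad q_j=\dot a\,\sigma_j^2+\sigma_j\,t^\top\dot b_j-(t^\top b_j)(t^\top\dot\eta_j).$$
The indices are bounded and $q_j(0)=\dot a$, so by (6) the information is at least $c\dot a^2$.

If it is zero, each $q_j$ vanishes identically. The constant terms give $\dot a=0$, and the linear terms then give $\dot b_j=0$. The quadratic terms force $\dot\eta_j=0$ exactly when $b_j\ne0$. This proves the first claim.

The same comparison of coefficients, applied to the polynomial used for (7), shows that $\theta$ is identified when all $b_j\ne0$. The model is smooth and $\Theta$ is compact, so the ML estimator is asymptotically Gaussian with variance equal to the inverse information. The lower bound $c\dot a^2$ shows that the entry for $a$ is at most $1/c$. The Delta method completes the proof. ∎

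### Proof of Theorem 1

**Lemma 1** *There is a finitely supported random vector $V$ in $\mathbf 1+\mathcal C$ such that $\mathrm E\,q(V)=0$ for every homogeneous polynomial $q$ of odd degree less than $d$.*

*Proof.* We first show that a homogeneous polynomial $q$ of degree at most $r$ that vanishes on $\mathcal C$ is zero. The rational function $q(\phi(b,\eta))$ vanishes on an open set, and therefore wherever it is defined.

Fix a set $I$ of $r$ indices. By A(ii), the vectors $t_i$, $i\in I$, are linearly independent. Hence some $\eta_I$ satisfies $1+t_i^\top\eta_I=0$ for all $i\in I$. Again by A(ii), $1+t_i^\top\eta_I\ne0$ for $i\notin I$. As $s\to0$, the vector $\phi(sb,(1-s)\eta_I)$ therefore tends to the vector with coordinates $t_i^\top b$ on $I$ and zero elsewhere.

So $q$ vanishes on every $r$-dimensional coordinate subspace. Each of its monomials involves at most $r$ variables, and thus $q=0$.

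Odd integers below $d$ are at most $r$. Let $\Psi(x)$ list all monomials of odd degree at most $r$. We must show that the convex hull of $\Psi(\mathbf 1+\mathcal C)$ contains zero. If it does not, separation gives a nonzero odd polynomial $q$, of degree $l\le r$, that is nonnegative on $\mathbf 1+\mathcal C$. Let $q_l$ be its leading homogeneous part.

For $h\in\mathcal C$, the polynomial $s\mapsto q(\mathbf 1+sh)$ is nonnegative on $\mathbb R$ and has degree at most $l$. Since $l$ is odd, its coefficient of $s^l$, namely $q_l(h)$, is zero. Thus $q_l$ vanishes on $\mathcal C$, which contradicts the first step. ∎

*Reduction.* The pairs $(Z_i,1\{Y_i\le0\})$ have the same law under (1) and (4), and the targets coincide. It is therefore enough to treat case (ii), in which $Y=U-f_W(T)$.

Let $V_1,\dots,V_J$ be independent copies of $V$, and let $\tau^2=c_0J^{1-1/d}/n\le c_0$. Consider the two priors
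$$f_j=\tau V_j\ \text{ for all } j,\qquad\qquad f_j=-\tau V_j\ \text{ for all } j .$$
They have $a=\tau$ and $a=-\tau$ respectively. Under both, $|\beta_j|\le C\tau$, so they are supported on $\Theta$ when $c_0$ is small.

*One group.* Condition on the regressors, and consider a group with $n_j\ge1$ observations. Norms and expectations over the outcomes refer to the law under which they are independent and standard logistic. Put
$$\ell(\zeta,u)=\frac{g(u+\zeta)}{g(u)}=\frac{e^\zeta}{[1+(e^\zeta-1)G(u)]^2}.$$
For complex $|\zeta|\le1/4$, this function is analytic in $\zeta$, and its modulus is bounded above and away from zero. It equals $1+\zeta(1-2G(u))+O(|\zeta|^2)$. All these bounds are uniform in $u$. Since $\mathrm E[1-2G(U)]=0$,
$$\mathrm E|\ell(\zeta,U)|^4\le e^{C|\zeta|^2},\qquad \mathrm E|\ell(\zeta,U)|^{-2}\le e^{C|\zeta|^2}. \tag{8}$$

The two mixture laws of the group's outcomes have densities $\Lambda(\pm\tau)$, where
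$$\Lambda(\zeta)=\mathrm E_V\prod_{i:W_i=j}\ell(\zeta V(T_i),Y_i).$$
Let $\bar v\ge1$ bound the absolute coordinates of $V$, and put $\zeta_0=1/(4\bar v\sqrt{n_j})$. By (8), independence and Jensen's inequality, $\|\Lambda(\zeta)\|_4\le C$ for complex $|\zeta|\le\zeta_0$, and $\|1/\Lambda(\zeta)\|_2\le C$ for real $|\zeta|\le\zeta_0$. By Cauchy's formula, the $l$th Taylor coefficient of $\Lambda$ has $L^4$ norm at most $C\zeta_0^{-l}$.

For fixed outcomes, that coefficient is the expectation of a homogeneous polynomial of degree $l$ in $V$. By Lemma 1 it vanishes for odd $l<d$. The even terms cancel in $\Lambda(\tau)-\Lambda(-\tau)$. Therefore, for $\tau\le\zeta_0/2$,
$$\|\Lambda(\tau)-\Lambda(-\tau)\|_4\le C(\tau/\zeta_0)^d .$$
The squared Hellinger distance between the two laws then satisfies
$$H_j^2\le\mathrm E\frac{[\Lambda(\tau)-\Lambda(-\tau)]^2}{\Lambda(\tau)}\le\|\Lambda(\tau)-\Lambda(-\tau)\|_4^2\,\|1/\Lambda(\tau)\|_2\le C(n_j\tau^2)^d .$$
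The bound $H_j^2\le C(n_j\tau^2)^d$ also holds for $\tau>\zeta_0/2$, because $H_j^2\le2$. It is trivial for $n_j=0$.

*All groups.* Given the regressors, the groups are independent under both priors. Since $n_j$ is binomial with mean $n/J\ge1$, we have $\mathrm E\,n_j^d\le C(n/J)^d$. The total variation distance between the two laws of the sample thus satisfies
$$\mathrm{TV}^2\le\sum_j\mathrm E\,H_j^2\le CJ(n\tau^2/J)^d=Cc_0^d .$$
Adding $n/J$ observations at $z=0$ would add at most $C\tau^2n/J\le Cc_0$.

Choose $c_0\le1$ so that $\mathrm{TV}\le1/5$. The two targets $G(\pm\tau)$ differ by more than $\tau/3$, so the events $|\check F-G(\pm\tau)|<\tau/6$ are disjoint. Under one of the priors, and hence at some $\theta$, the error is at least $\tau/6$ with probability at least $(1-\mathrm{TV})/2\ge2/5$. ∎

### Proof of Theorem 2

For $x\in\mathbb R^N$, fit a polynomial of degree 2 in $t$ by least squares. The fit is unique by A(i). Let $m_0(x)$ be its constant term and $t^\top M(x)t$ its quadratic part, with $M(x)$ symmetric. Let $m_1(x)\in\mathbb R^r$ be the slope in the least squares regression of $x$ on $(1,t)$. All three maps are linear.

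**Lemma 2** *Under the conditions of Theorem 2, there are homogeneous polynomials $P$ and $L$, of degrees $d$ and $d-1$, such that*
$$P(x+a\mathbf 1)=P(x)+aL(x),\qquad L(x+a\mathbf 1)=L(x) \tag{9}$$
*for all $x$ and $a$. Further, every $h\in\mathcal C$ satisfies $P(h)=0$, $L(h)\ge c|h|^{d-1}$ and $|m_1(h)|\ge c|h|$.*

*Proof.* Write $t^{(l)}$ for the $l$th coordinate function and $e_s$ for the $s$th unit vector. Let $B_s(x)$ be the $r\times r$ matrix whose $l$th column is $M(t^{(l)}x)e_s$, and put
$$P_s(x)=\det\begin{pmatrix}m_0(x)&\big(m_0(t^{(l)}x)\big)_{l\le r}\\ M(x)e_s&B_s(x)\end{pmatrix}.$$
If $x=\phi(b,\eta)$, then $x+\sum_l\eta^{(l)}t^{(l)}x=t^\top b$, a function that both $m_0$ and $M$ annihilate. So $(1,\eta^\top)^\top$ is a null vector of the matrix, and $P_s(x)=0$.

Adding $a\mathbf 1$ to any $x$ adds $a$ to the upper left entry. It changes no other entry, and it does not change $m_1(x)$. Hence (9) holds for
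$$P=\sum_{s=1}^r(e_s^\top m_1)^{d-1-r}P_s,\qquad L=\sum_{s=1}^r(e_s^\top m_1)^{d-1-r}\det B_s .$$

At $x=\phi(b,0)=t^\top b$ we have $m_1=b$ and $B_s=[(e_s^\top b)I+be_s^\top]/2$. Thus
$$L=2^{1-r}\sum_s(e_s^\top b)^{d-1},$$
which is positive for $b\ne0$ because $d-1$ is even. By continuity on $|b|=1$ and homogeneity, both lower bounds hold for $|\eta|\le\rho_0$.

If $r=1$, no restriction on $\rho$ is needed. Here $L(x)=m_1(x)M(tx)$, and by symmetry we may take $b>0$. On the convex hull of $\mathcal T$, the function $x=bt/(1+\eta t)$ is strictly increasing, so $m_1(x)>0$. The function $tx$ is strictly convex.

Let $p_2$ be the monic orthogonal polynomial of degree 2 on $\mathcal T$. It has two distinct zeros in the convex hull. Subtract from $tx$ its linear interpolant at these zeros. The difference has the sign of $p_2$, so $\sum_tp_2(t)\,t\,x(t)>0$, that is, $M(tx)>0$. Compactness gives the bounds. ∎

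*A Gaussian problem.* Suppose we observe
$$X_j=a\mathbf 1+h_j+\xi_j,\qquad X_j'=a\mathbf 1+h_j+\xi_j',\qquad j=1,\dots,J,$$
where $a\in\mathbb R$ and $h_j\in\mathcal C$ are arbitrary and the errors are independent standard Gaussian vectors. Put $\tau=J^{-1/(2d)}$. We construct $\check a$ such that, for all $a,h_1,\dots,h_J$,
$$\Pr\{|\check a-a|>C\tau\}\le1/5. \tag{10}$$

Define $P^\circ(x)=\mathrm E\,P(x+\mathrm i\xi)$, where $\mathrm i$ is the imaginary unit and $\xi$ is standard Gaussian. Define $L^\circ$ in the same way. These real polynomials satisfy (9). They also satisfy $\mathrm E\,P^\circ(x+\xi)=P(x)$ and $\mathrm E\,L^\circ(x+\xi)=L(x)$. With $\lambda=\tau^{d-1}$ and $w_j=(1+|m_1(X_j')|)^{1-d}$, let
$$\check a=\frac{\sum_jw_j[P^\circ(X_j)+\lambda m_0(X_j)]}{\sum_jw_j[L^\circ(X_j)+\lambda]} .$$
By (9), $\check a-a=\sum_jS_j/\sum_jA_j$, where
$$S_j=w_j[P^\circ(h_j+\xi_j)+\lambda m_0(h_j+\xi_j)],\qquad A_j=w_j[L^\circ(h_j+\xi_j)+\lambda].$$
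The pairs $(S_j,A_j)$ are independent, and $w_j$ is independent of $\xi_j$.

The inequalities $(1+|x|)/(1+|x'|)\le1+|x+x'|\le(1+|x|)(1+|x'|)$, together with Lemma 2, give
$$\mathrm E\,w_j\ge c(1+|h_j|)^{1-d},\qquad \mathrm E\,w_j^2\le C(1+|h_j|)^{2-2d}.$$
The polynomial $P^\circ(h+\xi)-P(h)$ has degree at most $d-1$ in $h$, and $P(h_j)=0$. Hence $\mathrm E\,S_j^2\le C$. Likewise $\mathrm E\,A_j^2\le C$. With $u_j=\min(1,|h_j|)$, we also have
$$\mathrm E\,A_j\ge c(u_j^{d-1}+\lambda),\qquad |\mathrm E\,S_j|\le C\lambda u_j\le C\tau(u_j^{d-1}+\lambda).$$

Let $\bar A=\sum_j\mathrm E\,A_j$. Then $\bar A\ge cJ\lambda=c\sqrt J/\tau$. Both $\mathrm E(\sum_jS_j)^2$ and $\operatorname{Var}(\sum_jA_j)$ are therefore at most $C\tau^2\bar A^2$. By Chebyshev's inequality,
$$\Pr\{|\check a-a|>s\tau\}\le\Pr\Big\{\Big|\sum_jS_j\Big|>\frac{s\tau\bar A}2\Big\}+\Pr\Big\{\sum_jA_j<\frac{\bar A}2\Big\}\le\frac C{s^2}+C\tau^2 .$$
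This proves (10) for $J\ge J_0$, where $J_0$ depends only on $\mathcal T$ and $\rho$.

For $J<J_0$, let $\check a$ instead minimize the distance from $X_1-a\mathbf 1$ to $\mathcal C$. By (7), $|\check a-a|\le C|\xi_1|$, which again gives (10).

*Binary data.* Split the sample in halves and put $m=n/(2JN)$. In each half and each cell $(j,t)$, let $\hat f$ be the empirical logit of $1\{Y\le0\}$, or zero if the cell is empty. Truncate it to a compact interval, not depending on $J$, that contains all possible indices in its interior. Let $s_0^2$ be one plus the maximum of $1/g$ on this interval. Add to $\sqrt m\hat f$ centered Gaussian noise of variance $s_0^2-1/g(\hat f)$, drawn independently across cells and halves, and divide by $s_0$. Call the resulting vectors $X_j$ and $X_j'$.

Fix $J$ and take any convergent sequence $\theta_n$ in $\Theta$. The variables $\sqrt m(\hat f-f)$ converge jointly to independent Gaussians with variances $1/g(f)$. At each point, the joint density of the vectors $X_j-\sqrt mf_j/s_0$ and $X_j'-\sqrt mf_j/s_0$ is the expectation of a bounded continuous function of these variables and of the $\hat f$. It therefore converges to the standard Gaussian density. By Scheffé's lemma, the laws converge in total variation.

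Since $\sqrt mf_j/s_0\in(\sqrt ma/s_0)\mathbf 1+\mathcal C$, (10) applies up to an $o(1)$ term. Thus $\check F=G(s_0\check a/\sqrt m)$ satisfies
$$n[\check F-G(a)]^2\le C\tau^2n/m\le CJ^{1-1/d}$$
with probability at least $4/5-o(1)$. Compactness of $\Theta$ makes this uniform. ∎

### Proof of Proposition 2

Fix $J$, and define $\boldsymbol Z$, $\Sigma$ and $K$ as in Section 4.2. Let $\hat\pi_z$ be the frequency of cell $z$ and $\hat G_z$ the empirical distribution function of the $U_i$ in that cell. Neither depends on $\theta$. Let $\Delta$ be the error in the QR coefficients at level $p\in[.1,.9]$, and put $u_p=G^{-1}(p)$.

Almost surely, at most one observation per cell is fitted exactly. The optimality condition therefore gives
$$\sum_z\hat\pi_z\,\boldsymbol z\left[\hat G_z\big(u_p+\boldsymbol z^\top\Delta/\sigma(z)\big)-p\right]=O(1/n).$$
Replacing $\hat G_z$ by $G$ costs $O_p(n^{-1/2})$. After this replacement, take the inner product with $\Delta/|\Delta|$. All terms are nonnegative, and with probability tending to one their sum is at least a positive multiple of $\min(1,|\Delta|)$. Hence $\Delta=O_p(n^{-1/2})$ uniformly in $(p,\theta)$.

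Asymptotic equicontinuity of the processes $\sqrt n(\hat G_z-G)$ now yields, uniformly in $(p,\theta)$,
$$g(u_p)K\Delta=-n^{-1}\sum_i\boldsymbol Z_i(1\{U_i\le u_p\}-p)+o_p(n^{-1/2}).$$
Inverting $\tilde Q(p\mid0)=u_p-a+e_1^\top\Delta$ gives, uniformly in $\theta$,
$$\tilde F(0\mid0)-G(a)=e_1^\top K^{-1}n^{-1}\sum_i\boldsymbol Z_i(1\{U_i\le a\}-G(a))+o_p(n^{-1/2}).$$

The leading term has variance $g(a)\,e_1^\top K^{-1}\Sigma K^{-1}e_1/n$. Since $1/2\le\sigma\le3/2$,
$$\tfrac14\Sigma^{-1}\preceq K^{-1}\Sigma K^{-1}\preceq\tfrac94\Sigma^{-1}.$$
Finally, $e_1^\top\Sigma^{-1}e_1=1/\min_b\mathrm E(1-T^\top b)^2$, which is finite and does not depend on $J$. The central limit theorem and Chebyshev's inequality give the two claims. ∎

### Proof of Proposition 3

Let $f_z$ denote the index at $z$. Then $f_0=\gamma$, $f_1=(\gamma+\delta)/(1+\eta)$ and
$$f_{z_0}=(1-\omega)f_0+\omega f_1,\qquad \omega\in[\omega_-,\omega_+]. \tag{11}$$
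Let $F_{nz}$ be the empirical distribution function of $Y$ in cell $z$. The average log-likelihood is $\sum_z\hat\pi_z[F_{nz}(y)f_z-\ln(1+e^{f_z})]$. Each bracket is strongly concave on bounded sets. Comparing the maximizer with the true indices $y/\sigma(z)$ therefore gives
$$\sum_z\hat\pi_z[\hat f_z(y)-y/\sigma(z)]^2\le C\sum_z\hat\pi_z\sup_{y'}[F_{nz}(y')-F(y'\mid z)]^2. \tag{12}$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the right side has expectation at most $C/n$, with $C$ free of $\varepsilon$. This proves the first claim.

From now on, stochastic orders refer to the iterated limit. By (12), $\hat f_0$ and $\hat f_1$ are within $O_p(n^{-1/2})$ of $y$ and $y/\kappa$, uniformly in $y$. By (11), the first point at which $\hat f_{z_0}$ becomes nonnegative is then $O_p(n^{-1/2})$. It is thus enough to consider $y=2s/\sqrt n$ with $s$ bounded. Uniformly in such $s$, all three fitted indices are $O_p(n^{-1/2})$, and
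$$2\sqrt n\,[F_{nz}(y)-1/2]=s/\sigma(z)+\xi_z+o_p(1).$$
Here the $\xi_z=2\sqrt n[F_{nz}(0)-1/2]$ are, as $n\to\infty$, asymptotically independent centered Gaussians with variances $1/\Pr\{Z=z\}$.

With probability tending to one, the constraints on $(\gamma,\delta)$ do not bind. In the first-order conditions for $f_0$ and $f_1$, the middle cell contributes $O_p(\sqrt{\varepsilon/n})$. Hence $\sqrt n\hat f_z/2=s/\sigma(z)+\xi_z+o_p(1)$ for $z=0,1$.

Given $\hat f_0$ and $\hat f_1$, the estimate $\hat f_{z_0}$ is the point of the interval described by (11) that is nearest to $G^{-1}(F_{nz_0}(y))$. Since $|\xi_{z_0}|\to\infty$ in probability, it is, with probability tending to one, the upper endpoint if $\xi_{z_0}>0$ and the lower endpoint otherwise. Therefore $\sqrt n\hat f_{z_0}/2$ is uniformly within $o_p(1)$ of the maximum or the minimum of the two increasing lines
$$s\mapsto\mu(\omega_\pm)s+(1-\omega_\pm)\xi_0+\omega_\pm\xi_1 .$$
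In the limit, the choice is made by a fair coin independent of $(\xi_0,\xi_1)$.

The scaled CDF error is the value of this function at $s=0$. The scaled CQF error is $\mu(\omega_0)$ times its zero, which is the smaller or the larger of the zeros of the two lines. Choosing between the maximum and the minimum of two numbers by a fair coin has the same law as choosing between the numbers themselves. This gives both mixtures. ∎

### Proof of Theorem 3

Let $\chi(v_1,v_2)$ be the upper quartile of the square of a variable whose law is the equal mixture of $\mathscr N(0,v_1)$ and $\mathscr N(0,v_2)$, divided by its value at $(1,1)$. This function is continuous, nondecreasing and homogeneous of degree one. Further, $\chi(0,1)\approx.455/1.323<.35$.

By Proposition 3 and Section 4.2, the two ratios in the theorem have iterated limits expressed through $\chi$. We may choose $\kappa>1$, $\pi_0\in(0,1)$ and $0<\omega_-<\omega_0<\omega_+<1$ freely, since these determine $z_0$ and $\eta_\pm$. As $\omega_-\to0$ and $\omega_+\to1$, the two limits tend to
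$$r_F=\frac{\chi(1/\pi_0,\,1/\pi_1)}{v(\omega_0)},\qquad r_Q=\frac{\mu(\omega_0)^2\,\chi(1/\pi_0,\,\kappa^2/\pi_1)}{v(\omega_0)} .$$

For the first claim, take $\pi_1$ small and $\omega_0$ near one, so that $r_F<1/2$ for every $\kappa$. Since $\mu(\omega_0)\ge1-\omega_0$, we have $r_Q>M$ for large $\kappa$.

For the second claim, note that as $\omega_0\to1$,
$$r_F\to\chi(\pi_1/\pi_0,1),\qquad r_Q\to\chi\big(\pi_1/(\pi_0\kappa^2),1\big).$$
Taking $\pi_0$ small, then $\kappa$ large, and then $\omega_0$ near one gives $r_F>M$ and $r_Q<1/2$.

In both cases the strict inequalities persist when $\omega_-$ and $\omega_+$ are fixed close enough to $0$ and $1$, then $\varepsilon$ is fixed small enough, and $n$ is large. ∎
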